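# Imitation Learning from Graded Vague Feedback: The Optimal Order of Occupancy Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning from vague feedback (Cai et al., NeurIPS 2023) sorts pairs of demonstrations into a better and a worse dataset, using an annotator who notices only large differences in quality. The expert is recovered from the two state-action occupancy measures, under the assumption that the annotator never distinguishes two non-experts. We determine how far this approach extends without that assumption.

In our model, rewards lie in $[0,1]$ and the annotator notices gaps in average reward larger than $\Delta$. Expert demonstrations form a fraction $\alpha\le 1/2$ of the pool. They are tied with each other and noticeably better than all others. A learner of *order* $\ell$ receives the exact joint law of any $\ell$ steps of a trajectory in each dataset; the original method has order 1.

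We prove that some finite order gives exact recovery in every finite MDP if and only if $\Delta\ge1/2$. For $\Delta,\varepsilon\le1/4$ and $\alpha\varepsilon$ below an absolute constant, the least order that recovers the expert's occupancy measure within total variation $\varepsilon$ is $\Theta\big(\Delta^{-1/2}\log\frac1{\alpha\varepsilon}\big)$. A least-squares method attains this order using only lower bounds on $\alpha$ and $\Delta$. If $\alpha\le2\Delta$, error below $1/4$ requires order $\Omega(\Delta^{-1/2})$ even when the learner knows which demonstrations were paired.

## 1 Introduction

Demonstrations are often of mixed quality, and comparing two of them is easier than certifying one as expert. Cai, Zhang, Chiang and Sugiyama [1] formalized this situation as *Vaguely Pairwise Imitation Learning* (VPIL). Of each pair of trajectories, an annotator puts the better one in a dataset $\Gamma^+$ and the other in $\Gamma^-$, and flips a coin when the two are of similar quality. The authors show that a linear combination of the occupancy measures of $\Gamma^+$ and $\Gamma^-$ equals that of the expert. Their algorithm COMPILER matches this combination by adversarial imitation [2].

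The identity treats all non-experts as being of similar quality. In practice, non-experts are graded. In the Hopper experiments of [1], for example, the two non-experts have mean returns of about 1142 and 1818, and the expert has about 3606. An annotator who reliably recognizes the expert may well rank the non-experts too. These extra judgments are correct, but they invalidate the identity.

One could hope that another function of the two occupancy measures works. Failing that, one could let the discriminator examine a few steps of the same trajectory together. We call the number of jointly examined steps the *order*, and ask how large it must be.

In this work, we answer the question for an annotator with a just-noticeable difference $\Delta$ in average reward. We keep the other two assumptions of [1]: experts are tied with each other, and they always beat non-experts. Section 3 gives the model, with expert ratio $\alpha\le1/2$.

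In Section 4, we show that no finite order gives exact recovery once $\Delta<1/2$. For $\Delta,\varepsilon\le 1/4$ and small $\alpha\varepsilon$, we show that error $\varepsilon$ requires order $\Omega(\Delta^{-1/2}\log\frac1{\alpha\varepsilon})$. These bounds hold with unlimited data, known transitions and known $\alpha$. In Section 5, we give an algorithm that attains this order and also estimates $\alpha$. In Section 6, we work through a four-step example on which every first-order method fails.

On each hard instance, order 1 would be exact if the annotator replaced its correct judgments about non-experts by coin flips. The obstacle is therefore the additional feedback.

## 2 Related Work

The closest work is [1], which builds on learning from pairwise confidence comparisons [3] and on mixture proportion estimation [4]. It has two quality classes. For unknown $\alpha$, it assumes that the expert and non-expert occupancy measures are mutually irreducible. Our upper bound replaces this assumption by the gap in trajectory quality. Recent work on imperfect demonstrators studies per-step corruption [5] and heterogeneous demonstrators without comparisons [6]. We know of no earlier bound on the order needed under vague feedback.

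Threshold annotators go back to Luce [7], and the role of Borda scores in preference learning is analyzed in [8]. Observing several draws from the same mixture component is a classical route to identifiability [9, 10]. Discriminators that examine several samples at once appear in [11].

Our lower bounds use the duality between polynomial approximation and indistinguishability of marginals [12, 13]. Placing a dual witness on perfect squares, with extra nodes near the origin, is due to [14, 15]. These tools hide mass in one distribution. Here a single perturbation must be invisible in two distributions, whose ratio is determined by the annotator and the pool. Our contribution to the construction is a pool for which this ratio is a low-degree rational function of quality that also passes through the expert's value.

The first step of our algorithm restricts the ratio characterization of [4] to squares of polynomials, in the manner of [16]. The second is a form of least-squares density-ratio fitting [17].

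## 3 Preliminaries and Problem Setting

We first fix notation for policies, and then define the feedback and the learners.

### 3.1 Preliminaries

**Markov Decision Process.** We consider finite MDPs with horizon $H$, whose states include the time index. Let $\mathcal X=\mathcal S\times\mathcal A$. A trajectory is $\tau=(x_1,\dots,x_H)\in\mathcal X^H$. The reward $r:\mathcal X\to[0,1]$ is hidden from the learner.

**Occupancy Measure.** Let $\hat p_\tau=\frac1H\sum_h\delta_{x_h}$. The *quality* of $\tau$ is its average reward $q(\tau)=\langle r,\hat p_\tau\rangle$. A policy $\pi$ has occupancy measure $p_\pi=\mathbb E_\pi[\hat p_\tau]$ and value $J(\pi)=\langle r,p_\pi\rangle$. We write $p_{\mathsf E}$ for the occupancy measure of the expert policy $\pi_{\mathsf E}$.

The *error* of $\pi$ is $\frac12\|p_\pi-p_{\mathsf E}\|_1$. It bounds the *regret* $J(\pi_{\mathsf E})-J(\pi)$. For randomized learners, both quantities are taken in expectation.

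### 3.2 Graded Vaguely Pairwise Imitation Learning

**Collection of the Datasets.** The pool is $M=\alpha P_{\mathsf E}+(1-\alpha)P_{\mathsf{NE}}$ with $0<\alpha\le1/2$. Here $P_{\mathsf E}$ is the expert's trajectory law, and $P_{\mathsf{NE}}$ is a mixture of the laws of finitely many policies. For $\Delta\in(0,1)$, define
$$\phi(\tau,\tau')=\mathbb 1[q(\tau)-q(\tau')>\Delta]-\mathbb 1[q(\tau')-q(\tau)>\Delta].$$
The annotator draws $\tau,\tau'\sim M$ independently. With probability $(1+\phi(\tau,\tau'))/2$ it puts $\tau$ in $\Gamma^+$ and $\tau'$ in $\Gamma^-$, and otherwise it does the reverse.

An *instance* consists of an MDP, a reward and a pool such that:

- **(A1)** $\phi(\tau,\tau')=0$ for any two expert trajectories;
- **(A2)** $\phi(\tau,\tau')=1$ for any expert trajectory $\tau$ and non-expert trajectory $\tau'$.

The model of [1] also requires $\phi=0$ on all non-expert pairs.

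Let $b(\tau)=\mathbb E_{\tau'\sim M}[\phi(\tau,\tau')]$ be the Borda score. The two datasets have laws $P_\pm=(1\pm b)M$ and occupancy measures $p_\pm=\mathbb E_{P_\pm}[\hat p_\tau]$. By (A1) and (A2),
$$1-b=\alpha\ \text{ on expert trajectories},\qquad 2\alpha\le1-b\le2\ \text{ on the others}.\tag{1}$$

On non-experts, $b=-\alpha+(1-\alpha)b_{\mathsf{NE}}$, where $b_{\mathsf{NE}}$ is the Borda score within $P_{\mathsf{NE}}$. The combination in Theorem 2 of [1] therefore equals
$$\frac{1+\alpha}{2\alpha}p_+-\frac{1-\alpha}{2\alpha}p_-=\mathbb E_M\Big[\Big(1+\frac b\alpha\Big)\hat p_\tau\Big]=p_{\mathsf E}+\frac{(1-\alpha)^2}{\alpha}\,\mathbb E_{P_{\mathsf{NE}}}[b_{\mathsf{NE}}\,\hat p_\tau].\tag{2}$$

**Order of a Learner.** A *learner of order $\ell$* is given the MDP without its reward, together with $\alpha$ and $\Delta$. For every $(h_1,\dots,h_\ell)\in[H]^\ell$, it also receives the exact laws of $(x_{h_1},\dots,x_{h_\ell})$ under $P_+$ and under $P_-$. It may output any policy.

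Such a learner can simulate unlimited environment interaction, and unlimited independent windows of $\ell$ steps from either dataset. In their population forms, COMPILER and its variant COMPILER-E have order 1.

A *paired learner of order $\ell$* receives more: the joint law of any $\ell$ steps of the winner and any $\ell$ steps of the loser of the same comparison.

## 4 Limits of Learning from Occupancy Statistics

All our lower bounds come from one family of instances.

### 4.1 A Pair of Indistinguishable Instances

Consider the deterministic MDP whose actions are $(v,y)\in\{\pm1\}\times\{0,1\}$ and whose state records the time and the previous $v$. Every demonstrator keeps its *lane* $v$ fixed. The *depth* $t$ of a trajectory is its number of steps with $y=0$. The expert has depth 0, and the learner must find out which lane the expert favors.

The following lemma reduces this task to a question about polynomials. The integer $g$ is the largest difference in depth that goes unnoticed. Write $\phi_g(t,t')=\mathbb 1[t'-t>g]-\mathbb 1[t-t'>g]$.

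**Lemma 1.** *Let $g\ge0$ and $H\ge1$ be integers with $\Delta(H+\frac14)\le g+\frac12$. Let $\mu$ be a distribution on $\{0,\dots,H\}$ with $\mu(0)=\alpha$ and $\mu(t)=0$ for $1\le t\le g$. Put $b(t)=\sum_{t'}\mu(t')\phi_g(t,t')$. Suppose that a real function $\sigma$ satisfies $|\sigma|\le\mu$, $\sigma(0)>0$, and*
$$\sum_t\sigma(t)f(t)=\sum_t\sigma(t)b(t)f(t)=0\tag{3}$$
*for every polynomial $f$ of degree at most $\ell$.*

*Then there are two instances on the MDP above such that every learner of order $\ell$ has error at least $\frac{\sigma(0)}{2\alpha}$ on one of them, and regret at least $\frac{\Delta\,\sigma(0)}{4\alpha(2g+1)}$ on one of them. The same holds for paired learners if, in addition,*
$$\sum_{t,t'}\sigma(t)\mu(t')\phi_g(t,t')f(t)\tilde f(t')=0\tag{4}$$
*for all polynomials $f,\tilde f$ of degree at most $\ell$.*

All proofs are in Appendix A.

### 4.2 Learning from the Two Datasets

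We first locate the point where exact recovery ends.

**Theorem 1.** *Let $0<\alpha\le1/2$. If $\Delta\ge1/2$, a learner of order 1 has zero error on every instance. If $\Delta<1/2$, no learner of any fixed finite order has zero error on every instance.*

The main lower bound concerns approximate recovery.

**Theorem 2.** *There are absolute constants $c,c_0>0$ with the following property. Let $0<\Delta,\varepsilon\le1/4$, $0<\alpha\le1/2$ and $\alpha\varepsilon\le c_0$, and let*
$$\ell\le c\,\Delta^{-1/2}\ln\frac1{\alpha\varepsilon}.$$
*There are two instances, on an MDP with four actions and horizon at most $\Delta^{-1}\ln^2\frac1{\alpha\varepsilon}$, such that every learner of order $\ell$ has error at least $2\varepsilon$ on one of them. It also has regret at least $16\varepsilon\Delta/\ln^2\frac1{\alpha\varepsilon}$ on one of them.*

The difficulty lies in the second equation of (3). Suppose that $b$ agreed with a low-degree polynomial on the non-experts and departed from it at the expert. Subtracting that polynomial would then isolate the expert exactly. This is what happens in [1], where the polynomial is the constant $-\alpha$. We choose the pool so that one rational function describes $b$ on the whole support of $\sigma$, including the expert.

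### 4.3 Learning from Paired Data

The datasets $\Gamma^\pm$ discard the pairing. When experts are rare, keeping it does not remove the factor $\Delta^{-1/2}$.

**Theorem 3.** *Suppose $\max\{\alpha,2\Delta\}\le 1/(4(\ell+1)^2+2)$. There are two instances such that every paired learner of order $\ell$ has error at least $1/4$ on one of them, and regret at least $\Delta/8$ on one of them.*

## 5 Least-squares Expert Filtering (LEaF)

Although the formula for the expert in [1] acquires the bias (2), its formula for the non-expert retains a useful property. That formula is proportional to $P_--\alpha M=(1-b-\alpha)M$. By (1), this measure is nonnegative, and it vanishes exactly on the expert trajectories of the pool. We use it to penalize a trajectory filter.

For a discriminator $D:\mathcal X^k\to\mathbb R$, let $T_D(\tau)=\langle D,\hat p_\tau^{\otimes k}\rangle$. This is the mean of $D$ over $k$ steps of $\tau$ drawn uniformly with replacement. Let $\mathcal V_k$ be the linear space of these functions. It contains all polynomials of degree at most $k$ in $\hat p_\tau$.

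Define $p_\pm^{(2k)}=\mathbb E_{P_\pm}[\hat p_\tau^{\otimes2k}]$. These are statistics of order $2k$, and $\mathbb E_{P_\pm}[T_DT_{D'}]=\langle D\otimes D',p_\pm^{(2k)}\rangle$. Since $M=(P_++P_-)/2$, they determine every expectation below.

**Algorithm 1 (LEaF).** *Input:* $p_\pm^{(2k)}$, the transitions, and a penalty $\lambda$.

1. Compute $\hat\alpha=\min\{\mathbb E_{P_-}[T^2]:T\in\mathcal V_k,\ \mathbb E_M[T^2]=1\}$.
2. Find $\hat T\in\mathcal V_k$ minimizing $\mathbb E_M[(1-T)^2]+\lambda\big(\mathbb E_{P_-}[T^2]-\hat\alpha\,\mathbb E_M[T^2]\big)$.
3. Set $\tilde p=\mathbb E_M[\hat T\hat p_\tau]/\hat\alpha$. Return a policy $\hat\pi$ minimizing $\|p_{\hat\pi}-\tilde p\|_1$.

The three steps are a generalized eigenvalue problem, a convex quadratic minimization and a linear program. None of them uses the reward.

**Theorem 4.** *There is an absolute constant $C\ge1$ with the following property. On any instance, let $0<\varepsilon\le1$, $\lambda\ge36/(\alpha^3\varepsilon^2)$ and $k\ge C\Delta^{-1/2}\ln\lambda$. Then $\alpha\le\hat\alpha\le\alpha+\lambda^{-2}$, and $\hat\pi$ has error at most $\varepsilon$.*

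Only lower bounds on $\alpha$ and $\Delta$ are needed to choose $\lambda$ and $k$. The proof uses the annotator only through (1), so it also allows arbitrary judgments on non-expert pairs. Combining Theorems 2 and 4 gives the optimal order.

**Corollary 1.** *For $0<\Delta,\varepsilon\le1/4$, $0<\alpha\le1/2$ and $\alpha\varepsilon\le c_0$, the least order at which some learner has error at most $\varepsilon$ on every instance is*
$$\Theta\Big(\frac1{\sqrt\Delta}\log\frac1{\alpha\varepsilon}\Big).$$

Exact statistics are not essential for the upper bound.

**Corollary 2.** *Let $\alpha$ be known, and take $\lambda,k$ as in Theorem 4. Suppose that we observe $n$ independent comparisons, each through $2k$ steps per trajectory drawn uniformly with replacement. For an absolute constant $C'$, if $n\ge(2|\mathcal X|)^{C'k}$, then a learner attains error at most $\varepsilon$ with probability at least $0.9$.*

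## 6 Case Study: Five Quality Grades

Take $H=4$, $\Delta=1/10$ and $g=0$. Let the depth be uniform on $\{0,\dots,4\}$, so that $\alpha=1/5$. The two instances have the following probabilities of lane $+1$.

| Depth $t$ | 0 (expert) | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Borda score $b(t)$ | 4/5 | 2/5 | 0 | −2/5 | −4/5 |
| First instance | 3/4 | 0 | 1/2 | 1 | 1/4 |
| Second instance | 1/4 | 1 | 1/2 | 0 | 3/4 |

Here $\sigma=\frac1{10}(1,-2,0,2,-1)$, which annihilates $1$, $t$ and $t^2$. Since $b$ is linear, (3) holds with $\ell=1$. Both instances therefore have the same $p_+$ and the same $p_-$, and every first-order learner has error at least $1/4$ on one of them.

The target (2) weights the five grades by $(1,\frac35,\frac15,-\frac15,-\frac35)$, which gives total mass $-1/2$ to the actions with $y=0$. If the annotator tied all non-experts, the weights would be $(1,0,0,0,0)$ and recovery would be exact.

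## 7 Conclusion

We studied vague feedback from a threshold annotator who may rank non-experts. Under (A1) and (A2), the two occupancy measures determine the expert on every instance exactly when $\Delta\ge1/2$. In the range of Corollary 1, the optimal order for approximate recovery is $\Theta(\Delta^{-1/2}\log\frac1{\alpha\varepsilon})$.

The lower bounds restrict the information available to the learner, and do not apply to methods that use whole trajectories. We have not optimized the constants or the sample size. For paired learners, our bounds leave a logarithmic gap when $\alpha\le2\Delta$ and a larger gap otherwise.

## A Proofs of the Results

### A.1 Proof of Lemma 1

**The instances.** Let $u=2\Delta/(2g+1)$ and $\kappa=u/4$. For $z\in\{\pm1\}$, instance $z$ has reward
$$r_z(s,(v,y))=uHy+\kappa\,\mathbb 1[v=z].$$
This lies in $[0,1]$ because $u(H+\frac14)\le1$.

To sample from the pool, draw $(t,v)$ with probability $\frac12(\mu(t)+zv\sigma(t))$, and then place the $t$ zeros uniformly among the $H$ steps. Both lanes have nonnegative probability, and the depth has law $\mu$.

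The trajectories of depth 0 come from a Markov expert, which chooses lane $z$ with probability $\frac12+\frac{\sigma(0)}{2\alpha}$ and stays in it. Every other trajectory comes from a deterministic policy.

A trajectory has quality $u(H-t)+\kappa\mathbb 1[v=z]$. Since
$$ug+\kappa<\Delta<u(g+1)-\kappa,$$
the annotator's comparison is $\phi_g(t,t')$ in both instances. In particular, (A1) and (A2) hold.

**Equality of the statistics.** Fix $m\le\ell$ distinct steps and a pattern of $j$ zeros and $m-j$ ones on them. Given depth $t$, this pattern has probability $(t)_j(H-t)_{m-j}/(H)_m$, where $(a)_j$ is the falling factorial. Hence, given $(t,v)$, any event concerning $\ell$ steps has probability $f_v(t)$ for a polynomial $f_v$ of degree at most $\ell$.

Under $P_\pm$, the law of $(t,v)$ is $\frac12(1\pm b(t))(\mu(t)+zv\sigma(t))$. By (3), the probability of the event does not depend on $z$.

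For paired learners, the winner's and loser's variables $(t,v,t',v')$ have law
$$\tfrac14\big(1+\phi_g(t,t')\big)\big(\mu(t)+zv\sigma(t)\big)\big(\mu(t')+zv'\sigma(t')\big).$$
Since $z^2=1$, the part that depends on $z$ is
$$\tfrac z4\big(1+\phi_g(t,t')\big)\big(v\sigma(t)\mu(t')+v'\mu(t)\sigma(t')\big).$$
It annihilates every product $f(t)\tilde f(t')$ of polynomials of degree at most $\ell$, by (3), (4) and the antisymmetry of $\phi_g$. The paired statistics therefore agree as well.

**Error and regret.** The learner's output has the same law in both instances. The two experts' occupancy measures give lane $+1$ probabilities that differ by $\sigma(0)/\alpha$. By the triangle inequality, the two errors sum to at least $\sigma(0)/\alpha$.

Each expert has value $uH+\kappa(\frac12+\frac{\sigma(0)}{2\alpha})$, while $r_1+r_{-1}\le2uH+\kappa$ pointwise. The two regrets therefore sum to at least $\kappa\sigma(0)/\alpha$. Substituting $\kappa=\Delta/(2(2g+1))$ completes the proof. ∎

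### A.2 Proof of Theorem 1

Suppose $\Delta\ge1/2$. By (A2), all non-expert qualities lie in $[0,1-\Delta)$, so non-experts are tied with each other. Then $b_{\mathsf{NE}}=0$, and (2) equals $p_{\mathsf E}$.

Suppose $\Delta<1/2$, and fix $\ell$. Let $m=\ell+2$, $H=2g+m+1$ and $\beta=3\alpha/(2(g+1))$. Choose $g$ so large that $m\le g+1$, $(m-1)\beta\le1/4$ and $\Delta(H+\frac14)\le g+\frac12$. Let $\mu$ put

- mass $\alpha$ at $0$;
- mass $\alpha/(2m)$ at $g+j$ for $1\le j\le m$;
- mass $\beta$ at $2g+1+j$ for $1\le j<m$;
- the remaining mass, which is nonnegative, at $H=2g+1+m$.

The depths $g+j$ are tied with each other and lose to depth 0. Depth $g+j$ beats depth $2g+1+i$ if $i\ge j$, and is tied with it otherwise. Therefore
$$1-b(g+j)=2\alpha+\alpha/2+(j-1)\beta=\alpha+\beta(g+j).$$
The formula $1-b(t)=\alpha+\beta t$ also holds at $t=0$.

Lagrange interpolation gives numbers $\Lambda_j$ such that $f(0)=\sum_{j=1}^m\Lambda_jf(g+j)$ whenever $\deg f\le\ell+1$. Set $\sigma(0)=\theta$ and $\sigma(g+j)=-\theta\Lambda_j$, and let $\sigma$ vanish elsewhere. Then (3) holds, and $|\sigma|\le\mu$ for small $\theta>0$. Lemma 1 gives a positive error. ∎

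### A.3 Proof of Theorem 2

Let $L=2g+1$ be the largest odd integer not exceeding $\big(\frac14\ln\frac1{\alpha\varepsilon}\big)^2$. By taking $c_0$ small, we may assume that $L$ exceeds any fixed constant. Let $H=\lfloor L/(2\Delta)-\frac14\rfloor$, which satisfies the condition of Lemma 1.

**The pool.** Define
$$\omega(s)=1+\frac{s+g+1}{L},\qquad G(s)=1-\frac{3-4\alpha}{\omega(s)}+\frac{2-4\alpha}{\omega(s)^2}.$$
Since $\omega(-g-1)=1$ and $\omega(g)=2$,
$$G(-g-1)=0,\qquad G(g)=\alpha.\tag{5}$$
For $s\ge g$ we have $\omega(s)\ge2$. Using $\alpha\le1/2$, we obtain $G(s)<1$ and
$$G'(s)=\frac1L\Big(\frac{3-4\alpha}{\omega^2}-\frac{4-8\alpha}{\omega^3}\Big)\ge\frac1{L\omega(s)^2}.$$

Put $\mu(0)=\alpha$, $\mu(t)=G(t)-G(t-1)$ for $g<t<H$, and $\mu(H)=1-G(H-1)$. Let $\mu$ vanish elsewhere. This is a distribution with cumulative function $G$ on $\{g,\dots,H-1\}$, and
$$\mu(t)\ge\frac1{L\omega(t)^2}\qquad(g<t<H).\tag{6}$$

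For $L\le t\le H-g-1$, the definition of $b$ gives
$$b(t)=1-G(t+g)-G(t-g-1).\tag{7}$$
By (5), the same formula holds at $t=0$, where $b(0)=1-\alpha$.

Now $\omega(t+g)=2+t/L$ and $\omega(t-g-1)=1+t/L$. Define
$$Q(t)=(1+t/L)^2(1+t/(2L))^2,$$
so that $Q(0)=1$. On all the depths where (7) holds, $Qb$ agrees with a single polynomial of degree at most 4.

**The perturbation.** Let $N$ be the largest integer with $6N^2\le H-L-g-1$. Since $\Delta\le1/4$ and $L$ is large,
$$H-L-g-1\ge\frac L{2\Delta}-\frac{3L}2-\frac74\ge\frac{L}{16\Delta}\ge 6.$$
Thus $N\ge1$ and $N+1>\sqrt{L/(96\Delta)}$. For a small enough absolute constant $c$, the hypothesis of the theorem implies $\ell\le N+1$.

Let $\mathcal I=\{0,\dots,5\}\cup\{6j^2:1\le j\le N\}$. For $i\in\mathcal I$, put
$$\Lambda_i=\prod_{i'\in\mathcal I\setminus\{i\}}\frac{L+i'}{i'-i}.$$
By Lagrange interpolation, $f(0)=\sum_i\Lambda_if(L+i)$ whenever $\deg f\le N+5$. Define
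$$\sigma(0)=4\alpha\varepsilon,\qquad\sigma(L+i)=-4\alpha\varepsilon\,\Lambda_iQ(L+i),$$
and let $\sigma$ vanish elsewhere. Formula (7) holds on the support of $\sigma$. Applying the interpolation identity to $Qf$ and to $(Qb)f$ proves (3).

**The size of the perturbation.** Let $A=L+5$. The product formula for $\sinh$ gives $\prod_{j\ge1}(1+A/j^2)\le e^{\pi\sqrt A}$. We claim that
$$|\Lambda_i|\le2(7A)^6e^{\pi\sqrt A}(1+i)^{-6}.\tag{8}$$

Suppose first that $i\le5$. The five factors with $i'\le5$ are each at most $A$ in absolute value. The factor with $i'=6j^2$ equals $1+(L+i)/(6j^2-i)\le1+A/j^2$. Hence $|\Lambda_i|\le A^5e^{\pi\sqrt A}$, which implies (8).

Suppose next that $i=6j^2$. The six factors with $i'\le5$ are each at most $A/j^2\le7A/(1+i)$ in absolute value. The product of the other factors has absolute value
$$\prod_{\substack{m\le N\\m\ne j}}\Big(1+\frac L{6m^2}\Big)\frac{m^2}{|m^2-j^2|}\le e^{\pi\sqrt A}\,\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le2e^{\pi\sqrt A}.$$
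This proves (8).

We also have $Q(L+i)\le16(1+i)^4$ and $\omega(L+i)\le3(1+i)$. Combining these bounds with (6) and (8), for large $L$,
$$\frac{|\sigma(L+i)|}{\mu(L+i)}\le1152\cdot7^6\,\alpha\varepsilon\,A^7e^{\pi\sqrt A}\le\alpha\varepsilon\,e^{4\sqrt L}\le1.$$
Finally, $\sigma(0)\le\alpha$ because $\varepsilon\le1/4$.

Lemma 1 now gives error at least $2\varepsilon$ and regret at least $\varepsilon\Delta/L$. The stated bounds on the regret and the horizon follow from $L\le\frac1{16}\ln^2\frac1{\alpha\varepsilon}$. ∎

### A.4 Proof of Theorem 3

Let $N=2\ell+2$, $g=0$ and $H=N^2+1$. Put $\mu(t)=\alpha$ for $0\le t\le N^2$, and put the remaining mass at $H$. The hypothesis ensures that this mass is nonnegative and that $\Delta(H+\frac14)\le\frac12$.

Set $\sigma(0)=\alpha/2$ and
$$\sigma(j^2)=(-1)^j\alpha\binom{2N}{N+j}\Big/\binom{2N}{N}\qquad(1\le j\le N),$$
and let $\sigma$ vanish elsewhere. Then $|\sigma|\le\mu$. For every polynomial $f$ of degree at most $N-1=2\ell+1$,
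$$\sum_t\sigma(t)f(t)=\frac{\alpha}{2\binom{2N}N}\sum_{j=-N}^N(-1)^j\binom{2N}{N+j}f(j^2)=0,$$
because the last sum is a finite difference of order $2N$ of a polynomial of smaller degree.

For $\deg\tilde f\le\ell$ and $0\le t\le N^2$,
$$\sum_{t'}\mu(t')\phi_0(t,t')\tilde f(t')=\mu(H)\tilde f(H)+\alpha\sum_{t<t'\le N^2}\tilde f(t')-\alpha\sum_{0\le t'<t}\tilde f(t').$$
The right side is a polynomial in $t$ of degree at most $\ell+1$. Its product with any polynomial of degree at most $\ell$ is therefore annihilated by $\sigma$. This proves (4), and the case $\tilde f=1$ gives the second equation of (3). Lemma 1 yields error at least $1/4$ and regret at least $\Delta/8$. ∎

### A.5 Proof of Theorem 4

By (A2), the expert and non-expert trajectory laws have disjoint supports. Let $I$ be the indicator of expert trajectories. All pointwise statements below are on the support of $M$.

**A polynomial filter.** Let $q_*$ be the least expert quality, and put $\nu=1+2(q-q_*+\Delta)$. By (A1) and (A2), $\nu\in[-1,1]$ on non-experts and $\nu\in[1+2\Delta,1+4\Delta]$ on experts.

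Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m=\lceil\Delta^{-1/2}\rceil\le2\Delta^{-1/2}$. It is bounded by 1 in absolute value on $[-1,1]$, and
$$1+m^2a\le\mathrm{Ch}_m(1+a)\le\cosh(m\sqrt{2a})\qquad(a\ge0).$$
On experts, therefore, $3\le\mathrm{Ch}_m(\nu)\le\cosh(4\sqrt2)<144$. The function $Y=(\mathrm{Ch}_m(\nu)+1)/145$ lies in $[0,2/145]$ on non-experts and in $[4/145,1]$ on experts.

Let $T_0=\Pr[\mathrm{Bin}(j,Y)\ge3j/145]$ with $j=\lceil145^2\ln\lambda\rceil$. This is a polynomial in $q$ of degree at most $mj$, so $T_0\in\mathcal V_k$ for a suitable absolute constant $C$. Hoeffding's inequality gives
$$|T_0-I|\le\lambda^{-2}.\tag{9}$$

**The expert ratio.** Put $\zeta=\hat\alpha-\alpha$. We have $\mathbb E_{P_-}[T^2]=\mathbb E_M[(1-b)T^2]$, so (1) gives $\zeta\ge0$. Testing with $T_0$ and using (1) and (9),
$$\zeta\le\frac{\mathbb E_M[(1-b-\alpha)T_0^2]}{\mathbb E_M[T_0^2]}\le\frac{2\lambda^{-4}}{\alpha/4}\le\lambda^{-2}.$$

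**The least-squares step.** Let $W=1+\lambda(1-b-\hat\alpha)$. On experts, $1-1/\lambda\le W\le1$. On non-experts, $\lambda\alpha\le W\le3\lambda$. In particular, $W\ge1/2$.

Define $\|T\|_W^2=\mathbb E_M[WT^2]$. Up to an additive constant, the objective in Step 2 equals $\|T-1/W\|_W^2$.

Put $\rho=(\lambda\alpha)^{-1/2}$. The function $W(1/W-I)^2$ is at most $2\lambda^{-2}\le\rho^2$ on experts, and at most $\rho^2$ on non-experts. Together with (9), this gives
$$\|1/W-I\|_W\le\rho,\qquad\|T_0-I\|_W\le\sqrt{3\lambda^{-3}}\le\rho.\tag{10}$$
By the optimality of $\hat T$,
$$\|\hat T-I\|_W\le\|T_0-1/W\|_W+\|1/W-I\|_W\le3\rho.$$
Hence $\mathbb E_M|\hat T-I|\le3\sqrt2\,\rho\le5\rho$.

**The policy.** Since $\mathbb E_M[I\hat p_\tau]=\alpha p_{\mathsf E}$,
$$\|\tilde p-p_{\mathsf E}\|_1\le\frac{\mathbb E_M|\hat T-I|+\zeta}{\hat\alpha}\le\frac{6\rho}\alpha\le\varepsilon.$$
The expert is feasible in Step 3. Thus $\|p_{\hat\pi}-p_{\mathsf E}\|_1\le2\varepsilon$, and the error is at most $\varepsilon$. ∎

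### A.6 Proof of Corollary 2

We first bound the discriminator that represents $T_0$. Measure a polynomial in $q$ by the sum of the absolute values of its coefficients; this norm is submultiplicative. Since $0<q_*-\Delta\le1$, the norm of $\nu$ is at most 3. The Chebyshev recurrence then bounds the norms of $\mathrm{Ch}_m(\nu)$ and $Y$ by $7^m$. The binomial expansion bounds the norm of $T_0$ by $(1+2\cdot7^m)^j\le B:=15^k$.

Replacing each power $q^i$ by $r(x_1)\cdots r(x_i)$ shows that $T_0=T_D$ for some $D$ with $\|D\|_\infty\le B$.

Run Steps 2 and 3 with $\hat\alpha=\alpha$, with the empirical versions of $p_\pm^{(2k)}$, and with the restriction $\|D\|_\infty\le B$. Let $\xi=\rho^2/(12\lambda B^2)$. Each empirical law has expected $\ell_1$ error at most $\sqrt{|\mathcal X|^{2k}/n}$. By Markov's inequality, if $n\ge400|\mathcal X|^{2k}/\xi^2$, both errors are at most $\xi$ with probability at least $0.9$. Since $\lambda\le e^k$, the stated sample size suffices for a suitable absolute constant $C'$.

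On this event, the empirical objective is uniformly within $6\lambda B^2\xi=\rho^2/2$ of the true one. The bounds (10) still hold, and now $W\ge1$. Therefore $\|\hat T-1/W\|_W^2\le5\rho^2$, and
$$\mathbb E_M|\hat T-I|\le(\sqrt5+1)\rho\le4\rho.$$
Estimating $\mathbb E_M[\hat T\hat p_\tau]$ adds at most $B\xi\le\rho$ in $\ell_1$. Thus $\|\tilde p-p_{\mathsf E}\|_1\le5\rho/\alpha\le\varepsilon$, and the projection argument of Appendix A.5 applies. ∎
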